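# Matroid Coflow Scheduling by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Im, Moseley, Pruhs and Purohit gave a deterministic polynomial-time 2-approximation for total weighted completion time in matroid coflow scheduling with unit-length tasks and release times. Their proof stretches a continuous schedule by a random factor and then derandomizes. We give a shorter proof that uses no randomness, continuous time or derandomization. The deadline of a job is twice its completion time in a linear program, rounded. One telescoping sum and the matroid partition theorem show that all deadlines can be met. The same argument gives factor 2, in place of their $2+\epsilon$, for arbitrary integer task lengths with preemption at integer times. Throughout, the matroid is given by an independence oracle.

**Keywords and phrases** Coflow Scheduling, Matroid Partition, Mean Busy Time

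## 1 Introduction

Chowdhury and Stoica [4] proposed the coflow as a model for a group of data transfers that is useful only once all of them have finished. Im, Moseley, Pruhs and Purohit [12] studied the case in which the transfers that can run together are the independent sets of a matroid.

An instance of their problem has a set $J$ of jobs. Job $j$ has a weight $w_j\ge 0$, an integer release time $r_j$, and a nonempty set $U_j$ of tasks. The sets $U_j$ partition the ground set $U$ of a matroid $\mathcal M$, and each task $e$ has a positive integer length $p_e$. A *schedule* chooses an independent set for each time slot $t=1,2,\dots$. Every task $e\in U_j$ must be chosen in exactly $p_e$ slots, none of them earlier than $r_j$. The completion time $C_j$ is the last slot containing a task of $j$, and the goal is to minimize $\sum_j w_jC_j$.

Uniform matroids give identical parallel machines, partition matroids give preemptive concurrent open shop, and gammoids model the collection of data at one sink of a network [12].

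### 1.1 Our Contributions

We give a new proof of the main theorem of [12]. The matroid is accessed through an independence oracle, and all numbers, including release times, are written in binary.

▶ **Theorem 1.** *Matroid coflow scheduling with unit-length tasks and arbitrary release times has a deterministic polynomial-time 2-approximation algorithm for total weighted completion time.*

The factor cannot be improved unless $P=NP$ [19, 12].

As in [12], the algorithm solves a linear program, extracts deadlines, and meets them with a matroid algorithm. The new part is the choice of deadlines and the proof that they are feasible. Let $y_t$ be the fractional independent set that the LP uses in slot $t$, and let $c_j$ be the largest mean slot of a task of job $j$. We replace $y_t$ by the weighted average

$$z_t=\frac{1\cdot y_1+2\cdot y_2+\dots+t\cdot y_t}{1+2+\dots+t}.$$

By convexity, $z_t$ is again a fractional independent set. A one-line calculation shows that $z$ finishes every job $j$ before time $2c_j$. Matroid partition then gives an integer schedule that does the same.

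In comparison, the proof in [12] uses extra time-indexed variables for jobs and interpolates their partial completion times. It builds two continuous schedules, the second stretched by a random factor. It then recovers half a unit of time per job to pay for rounding the deadlines, and derandomizes by minimizing a piecewise linear function. We need none of these steps. We also use no stronger tool, since matroid partition is a special case of the matroid intersection problem solved in [12]. Finally, our bound $C_j<2c_j$ holds for all jobs at once.

The argument depends only on the total and the mean slot of each task. This lets us remove the $\epsilon$ from the $(2+\epsilon)$-approximation of [12, Theorem 2].

▶ **Theorem 2.** *Matroid coflow scheduling with arbitrary integer task lengths and release times, and preemption at integer times, has a deterministic polynomial-time 2-approximation algorithm for total weighted completion time. The schedule is output as a list of intervals of slots, with one independent set for each interval.*

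### 1.2 Related Results

The closest work is [12], to which we owe the plan of passing from an LP to deadlines and from deadlines to a matroid problem. Its random stretching, or slow motion, goes back to [21, 16, 13]. To our knowledge, later treatments all retain stretching. The deadline procedure of [12] is reused for matching constraints in [8, 17, 18, 3]. Lindermayr, Liu and Megow [15] stretch randomly to obtain a $(2+\epsilon)$-approximation for continuous schedules over packing polytopes. Buchem, Megow, Uetz and Winschermann [2] use a fixed stretch for a fairness objective and obtain the factor $4+\epsilon$.

Our weights come from slow motion. Stretching a continuous schedule $y(\cdot)$ by $1/\lambda$ gives the rate $y(\lambda t)$ at time $t$. If $\lambda\in(0,1]$ has density $2\lambda$, as in [12], the expected rate is $\int_0^t (2s/t^2)\,y(s)\,ds$, and $z_t$ is the discrete analogue. Thus we average the stretched schedules themselves, whereas [12] averages their costs.

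Applying a linear map to a time-indexed solution before rounding is the kernel method that Bansal, Batra, Farhadi and Tetali [1] developed for min sum covering problems. Averages with linearly growing weights are also familiar from convex optimization [14]. Our LP is a standard mean busy time relaxation [6, 9]. On a single preemptive machine, a job-by-job factor of 2 against LP completion times was proved by Hall, Schulz, Shmoys and Wein [11].

### 1.3 Organization

Section 2 fixes notation and states the classical results we use. Section 3 gives the LP, and Section 4 rounds it to prove Theorem 1. Section 5, which is not needed for Theorem 1, proves Theorem 2.

## 2 Definitions and Notations

Tasks have unit length until Section 5. Let $n=|U|$, and write $r_e=r_j$ for $e\in U_j$. Since the first slot is 1, we may assume that $r_j\ge1$. We also assume that every single task is independent, as otherwise no schedule exists. The optimal cost is denoted by OPT.

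Let $\rho$ be the rank function of $\mathcal M$. For a vector $x$, write $x(S)=\sum_{e\in S}x_e$. The matroid polytope is

$$P=\{x\in\mathbb R_{\ge0}^U:\ x(S)\le\rho(S)\text{ for all }S\subseteq U\}.$$

A *fractional schedule* is a sequence $y_1,y_2,\dots$ of points of $P$ such that $y_{e,t}=0$ whenever $t<r_e$. Here $y_{e,t}$ is coordinate $e$ of $y_t$. The definition does not prescribe how much processing a task receives.

We use three classical results.

- **Matroid polytope** ([5], [20, Chapter 40]). The vertices of $P$ are the characteristic vectors $1_S$ of the independent sets. The separation problem for $P$ is solvable in polynomial time.
- **Ellipsoid method** ([10, Theorem 6.4.9]). Consider rational polyhedra defined by inequalities of polynomially bounded bit length, or polytopes with vertices of polynomially bounded bit length. For these, separation and linear optimization reduce to each other in polynomial time.
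- **Matroid partition** ([7], [20, Chapter 42]). Let $\mathcal M_1,\dots,\mathcal M_k$ be matroids on $U$ with rank functions $\rho_1,\dots,\rho_k$. Then $U$ can be partitioned into possibly empty sets $S_1,\dots,S_k$, with $S_i$ independent in $\mathcal M_i$, if and only if $|S|\le\sum_i\rho_i(S)$ for all $S\subseteq U$. If such a partition exists, one can be found with independence oracles in time polynomial in $n$ and $k$.

## 3 Linear Program

Release times may be large, so we first restrict the slots. Let $H=\{r_j+i: j\in J,\ 0\le i<n\}$, and note that $|H|\le n^2$.

▶ **Proposition 3.** *Any schedule can be changed, without delaying a task, so that it uses only slots in $H$.*

**Proof.** Suppose that task $e$ runs after slot $r_e+n-1$. There are only $n-1$ other tasks, so one of the slots $r_e,\dots,r_e+n-1$ is empty. Move $e$ there, and repeat. ◀

The relaxation has variables $c_j$ for $j\in J$ and $y_{e,t}$ for $e\in U$, $t\in H$. We set $y_t=0$ for $t\notin H$.

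$$
\begin{aligned}
\mathsf{LP}:\quad \min\ & \sum_{j\in J} w_jc_j\\
\text{s.t. }\ & \sum_t y_{e,t}=1 && \forall e\in U, && (1)\\
& \sum_t t\,y_{e,t}\le c_j && \forall j\in J,\ e\in U_j, && (2)\\
& y\text{ is a fractional schedule.} && && (3)
\end{aligned}
$$

By Proposition 3, some optimal schedule uses only slots in $H$. Its characteristic vectors, together with $c_j=C_j$, satisfy (1)–(3). Hence the value of $\mathsf{LP}$ is at most OPT. Since we can separate over $P$, the ellipsoid method solves $\mathsf{LP}$ in polynomial time.

## 4 Rounding

Let $(y,c)$ be an optimal solution of $\mathsf{LP}$, and set

$$d_j=\lceil 2c_j\rceil .$$

We will run all tasks of job $j$ in slots $t<d_j$. Subsection 4.1 does this fractionally, for the analysis only. Subsection 4.2 does it integrally.

### 4.1 Constructing the Averaged Schedule

▶ **Lemma 4.** *Let $y$ be a fractional schedule with finitely many nonzero terms, and define*

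$$z_t=\sum_{s=1}^{t}\frac{2s}{t(t+1)}\,y_s\qquad(t\ge1).$$

*Then $z$ is a fractional schedule, and for every task $e$ and positive integer $d$,*

$$\sum_{t<d}z_{e,t}\ \ge\ 2\sum_s y_{e,s}-\frac2d\sum_s s\,y_{e,s}.\tag{4}$$

**Proof.** The vector $z_t$ is a convex combination of $y_1,\dots,y_t$. So $z_t\in P$, and $z_{e,t}=0$ for $t<r_e$. Since $\frac1{t(t+1)}=\frac1t-\frac1{t+1}$, we have

$$\sum_{t<d}z_{e,t}=\sum_{s<d}2s\,y_{e,s}\sum_{t=s}^{d-1}\frac1{t(t+1)}=2\sum_{s<d}\Big(1-\frac sd\Big)y_{e,s}\ \ge\ 2\sum_{s}\Big(1-\frac sd\Big)y_{e,s}.$$

The last step holds because the terms with $s\ge d$ are nonpositive. ◀

### 4.2 Constructing an Integer Schedule

The next lemma is a standard consequence of matroid partition. The set $A_t$ consists of the tasks that are allowed in slot $t$.

▶ **Lemma 5.** *Let $F$ be a finite set of slots, and let $A_t\subseteq U$ and $z_t\in P$ for each $t\in F$. Suppose that $\sum_{t\in F:\,e\in A_t}z_{e,t}\ge1$ for every task $e$. Then $U$ can be partitioned into independent sets $S_t\subseteq A_t$, $t\in F$.*

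**Proof.** The independent subsets of $A_t$ form a matroid $\mathcal M_t$ on $U$ with rank function $S\mapsto\rho(S\cap A_t)$. For every $S\subseteq U$,

$$|S|\ \le\ \sum_{t\in F}z_t(S\cap A_t)\ \le\ \sum_{t\in F}\rho(S\cap A_t).$$

The matroid partition theorem gives the claim. ◀

**Proof of Theorem 1.** Let $A_t$ be the union of the sets $U_j$ with $r_j\le t<d_j$, and let $z$ be obtained from $y$ by Lemma 4. For $e\in U_j$, inequality (4) and constraints (1) and (2) give

$$\sum_{t:\,e\in A_t}z_{e,t}=\sum_{t<d_j}z_{e,t}\ \ge\ 2-\frac{2c_j}{d_j}\ \ge\ 1 .$$

By Lemma 5 with $F=\{1,\dots,\max_j d_j\}$, there is a schedule with $C_j<d_j$ for all $j$. By Proposition 3, there is one that uses only slots in $H$. The matroid partition algorithm, applied to the matroids $\mathcal M_t$ with $t\in H$, therefore finds such a schedule in polynomial time. It satisfies $C_j\le\lceil2c_j\rceil-1<2c_j$ for every $j$, so

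$$\sum_j w_jC_j\le2\sum_jw_jc_j\le 2\,\mathrm{OPT}.\qquad◀$$

The deadlines cannot be lowered in general. For one job with $n$ tasks and $r_j=1$ in a matroid of rank one, $y_{e,t}=1/n$ for $t\le n$ gives $c_j=(n+1)/2$. The job needs exactly $n=d_j-1$ slots.

## 5 Arbitrary Processing Times

We now prove Theorem 2. The deadlines and the reason for their feasibility stay the same. The additional work is to handle exponentially many slots in polynomial time.

### 5.1 Compact Linear Program

Let $T=\max_jr_j+\sum_ep_e$. Empty slots after the last release time can be deleted, so some optimal schedule ends by slot $T$. Instead of the vectors $y_t$, we record only two sums:

$$Q=\Big\{\Big(\sum_{t\le T}y_t,\ \sum_{t\le T}t\,y_t\Big):\ y\text{ is a fractional schedule}\Big\}\subseteq\mathbb R^U\times\mathbb R^U.$$

The set $Q$ is a Minkowski sum of $T$ integral polytopes, one for each slot. Its vertices are therefore integral, with coordinates between $0$ and $T^2$.

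▶ **Lemma 6.** *A rational linear function can be maximized over $Q$ in polynomial time.*

**Proof.** Let the function be $(a,b)\mapsto\alpha\cdot a+\beta\cdot b$. It is maximized by choosing, separately in each slot $t$, an independent set of released tasks of maximum weight, where task $e$ has weight $\alpha_e+\beta_et$.

The greedy algorithm finds such a set. With ties broken in a fixed order, its output depends only on which tasks are released and on the signs of the weights and of their pairwise differences. These weights and differences are $O(n^2)$ affine functions of $t$. From their roots and the release times, we compute a partition of $\{1,\dots,T\}$ into $O(n^2)$ intervals, on each of which the output is constant. We run the greedy algorithm once per interval. The contribution of an interval to $a$ is given by its length, and its contribution to $b$ by an arithmetic series. ◀

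By the ellipsoid method, we can separate over $Q$. We can therefore solve the following program exactly in polynomial time:

$$\min\Big\{\sum_jw_jc_j:\ (a,b)\in Q,\ \ a_e=p_e\text{ and }b_e\le p_ec_j\ \text{ for all }j\in J,\ e\in U_j\Big\}.$$

An optimal schedule ending by slot $T$ gives a feasible point with $c_j=C_j$. Hence the value of the program is at most OPT.

### 5.2 Rounding

Take an optimal solution $(a,b,c)$, and again set $d_j=\lceil2c_j\rceil$. Some fractional schedule $y$, equal to zero after slot $T$, gives rise to $(a,b)$; we do not need to compute it. Lemma 4 turns $y$ into a fractional schedule $z$ with

$$\sum_{t<d_j}z_{e,t}\ \ge\ 2p_e-\frac{2p_ec_j}{d_j}\ \ge\ p_e\qquad\text{for all }j\in J,\ e\in U_j.\tag{5}$$

### 5.3 Finding an Integer Schedule

We use a standard device for capacitated matroid problems (see [20, Chapter 42]): round down a fractional decomposition, and solve the small remainder exactly.

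▶ **Lemma 7.** *Suppose that integer deadlines $d_j$ are given and that some fractional schedule $z$ satisfies $\sum_{t<d_j}z_{e,t}\ge p_e$ for all $j\in J$, $e\in U_j$. Then a schedule with $C_j<d_j$ for all $j$ can be computed in polynomial time, as a list of intervals with their independent sets.*

**Proof.** Let $\tau_0<\dots<\tau_K$ be the distinct values among the $r_j$ and $d_j$, so that $K<2n$. Let $I_k=\{\tau_{k-1},\dots,\tau_k-1\}$. Let $B_k$ be the union of the sets $U_j$ with $I_k\subseteq[r_j,d_j)$. Consider the system

$$x_k\in P,\qquad x_{e,k}=0\ \text{ for } e\notin B_k,\qquad \sum_{k=1}^K|I_k|\,x_{e,k}\ge p_e\ \text{ for } e\in U.$$

It is feasible: take for $x_k$ the average of $z_t$ over $t\in I_k$, with the coordinates outside $B_k$ set to zero. We compute a solution by the ellipsoid method. Each $x_k$ is a convex combination of at most $n+1$ vertices of $P$, and such a combination can be found in polynomial time [10, Theorem 6.5.11]. We thus obtain

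$$|I_k|\,x_k=\sum_i\mu_{k,i}1_{S_{k,i}},\qquad \mu_{k,i}>0,\qquad\sum_i\mu_{k,i}=|I_k|,$$

with at most $n+1$ independent sets $S_{k,i}\subseteq B_k$ for each $k$.

Give each set $S_{k,i}$ its own block of $\lfloor\mu_{k,i}\rfloor$ consecutive slots in $I_k$. With $\phi_{k,i}=\mu_{k,i}-\lfloor\mu_{k,i}\rfloor$, this leaves $\ell_k=\sum_i\phi_{k,i}\le n$ slots of $I_k$ free. Let $F$ be the set of all free slots, so that $|F|\le 2n^2$. For a free slot $t\in I_k$, define

$$v_t=\sum_i\frac{\phi_{k,i}}{\ell_k}\,1_{S_{k,i}}.$$

This vector lies in $P$ and is supported on $B_k$. The blocks and the vectors $v_t$ together give each task $e$ at least $p_e$ units. Hence the integer number $q_e\ge0$ of slots that $e$ still needs after the blocks satisfies

$$q_e\le\sum_{t\in F}v_{e,t}\le|F|.$$

Replace each task $e$ by $q_e$ parallel copies of unit length. A set of copies is independent if they come from distinct tasks and those tasks are independent in $\mathcal M$. This is a matroid of polynomial size, in which the rank of a set of copies is the rank of the underlying tasks.

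In a free slot $t\in I_k$, allow the copies of the tasks in $B_k$, and give each copy of $e$ the amount $v_{e,t}/q_e$. The resulting vector lies in the new matroid polytope, because the copies of $e$ receive at most $v_{e,t}$ in total. Over all free slots, every copy receives at least 1. By Lemma 5, the copies can be scheduled in allowed free slots, and the matroid partition algorithm does so in polynomial time. Copies of the same task occupy different slots.

Each task $e\in U_j$ now has at least $p_e$ slots, all in $[r_j,d_j)$. Keep the first $p_e$ of them. This splits at most one block per task. ◀

**Proof of Theorem 2.** By (5), Lemma 7 applies to the deadlines $d_j=\lceil2c_j\rceil$. The resulting schedule has $C_j\le d_j-1<2c_j$ for every job, so its cost is at most $2\,\mathrm{OPT}$. ◀
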